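\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}

\title{Convergence and Error Bounds for Viscosity-Informed Critics\\ in Degenerate Stochastic Optimal Control}
\author{Claude}
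\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golpashin, Puthumanaillam, Ornik, and Conway train a critic for a Hamilton--Jacobi--Bellman equation by testing it with random definite paraboloids. They prove that limit points of equicontinuous critics pass the sampled tests. We bound the uniform distance from an arbitrary continuous critic to the viscosity solution itself. For their loss, the bound gives convergence in deterministic problems when the curvature range is unbounded. In discounted problems with small noise it gives an error of the order of the noise amplitude, which we show to be unavoidable. We remove this obstruction by using local paraboloids with matrix Cauchy curvature. Critics that are accurate near the boundary then converge uniformly if and only if their loss vanishes. For Lipschitz problems in dimension $n$, the error is controlled by the loss to the power $1/\kappa$, where $\kappa=n(n+1)/2+35n+20$. No law of test functions chosen independently of the critic and the costs allows $\kappa<n(n+1)/2+n+2$.
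\end{abstract}

\section{Introduction}\label{sec:intro}
The value function of an exit-time control problem solves a degenerate elliptic Hamilton--Jacobi--Bellman (HJB) equation in the viscosity sense. It may have kinks, and a network with a small mean-square residual can be far from it; see the experiments in \cite{GPOC,Jimenez}. It is therefore natural to build the loss from the inequalities that define viscosity solutions.

This is done in the Viscosity-Informed Generative Actor-Critic (V-GAC) method of Golpashin, Puthumanaillam, Ornik, and Conway \cite{GPOC}. The method draws an anchor and a symmetric positive definite (SPD) matrix, locates the points where the corresponding paraboloids touch the critic, and penalizes violations there. Its main theorem \cite[Thm.~3.4]{GPOC} states that subsequential limits of equicontinuous critics pass almost every such test. As its authors point out, this does not identify the limit with the viscosity solution. The theorem also gives no rate.

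We strengthen that theorem in three steps. Throughout, $N:=n(n+1)/2$.
\begin{enumerate}
\item For the unchanged SPD loss and a positive discount, Theorem~\ref{thm:spd} bounds the uniform error of every continuous critic. Deterministic problems converge if arbitrarily large curvatures are sampled. For every nonzero diffusion coefficient, in contrast, there are costs for which a wrong critic passes all SPD tests (Proposition~\ref{prop:noise}).
\item For a modified test family, our main result, Theorem~\ref{thm:main}, covers all equations admitted in \cite{GPOC}, including those with controlled and degenerate diffusion. It gives convergence of the whole sequence without equicontinuity, an algebraic rate for H\"older solutions, and a finite sample of tests that certifies all continuous critics at once.
\item For Lipschitz problems, the best exponent that critic-independent tests can achieve is $1/(N+O(n))$. The modified family attains it (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}).
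\end{enumerate}

The main theorem rests on the following observation. When a touching paraboloid is transferred from a Moreau envelope back to the critic, a term quadratic in its Hessian $A$ is left over. A violated test therefore stays violated when $A$ is moved by a small multiple of $I+A^2$. Under the matrix Cauchy law, the probability of such a neighborhood has a lower bound independent of $A$. Thus the large Hessians created by nonsmooth solutions cost nothing at leading order.

Barles and Souganidis \cite{BS} prove convergence of monotone schemes, and Krylov \cite{Krylov} and Barles and Jakobsen \cite{BJ} obtain rates for Bellman equations. From the last two works we borrow the ideas of mollifying and of treating one control at a time. Caffarelli and Souganidis \cite{CS} introduced approximate solutions defined by paraboloids touching on balls of fixed radius. They and Turanova \cite{Turanova} prove error estimates for these under uniform ellipticity, assuming that every such test is passed. For first-order equations, Albert et al.\ \cite{ACFP} bound the error of an arbitrary approximation by a worst-case residual. Theorem~\ref{thm:spd} is a sampled counterpart of that bound and uses the doubling argument of Crandall and Lions \cite{CL}.

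Among recent learning methods, Bokanowski, Esteve-Yag\"ue, and Tsai \cite{BET} and Yang and Kim \cite{YK} control the error through finite-difference residuals. Nakano \cite{Nakano} derives uniform bounds from sampled strong-form residuals. His bounds need $C^3$ control of the candidate, and his convergence theorems assume a classical solution. Our estimates involve no derivative or interior modulus of continuity of the critic, and the solution need only be continuous.

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:method} states the results, and Section~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

\section{Problem Formulation and Background}\label{sec:background}

\subsection{The HJB equation}
Let $\Omega\subset\R^n$ be bounded and open, and let $U$ be a compact subset of a Euclidean space. Given a drift $f$, a diffusion coefficient $\Sigma$, a running cost $\ell$, and a discount $\beta\ge0$, put $a:=\Sigma\Sigma^\top$ and
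\[
\cA(x,p,A;c):=f(x,c)\cdot p+\tfrac12\tr\big(a(x,c)A\big),
\]
\[
F(x,r,p,A):=\beta r-\min_{c\in U}\big\{\ell(x,c)+\cA(x,p,A;c)\big\}.
\]
Here $A$ belongs to the space $\mathbb S(n)$ of symmetric matrices. We study
\begin{equation}\label{eq:HJB}
F(x,V,\nabla V,\nabla^2V)=0\ \text{ in }\Omega,\qquad V=g\ \text{ on }\partial\Omega .
\end{equation}

\begin{assumption}\label{ass}
The following hold throughout the paper.
\begin{enumerate}
\item[(i)] The functions $f,\Sigma,\ell$ are continuous on $\Ob\times U$, and
\[
|f(x,c)-f(y,c)|+\|\Sigma(x,c)-\Sigma(y,c)\|_F\le L|x-y|.
\]
\item[(ii)] Either $\beta>0$, or $a\succeq\lambda_0I$ for some $\lambda_0>0$.
\item[(iii)] Problem \eqref{eq:HJB} has a viscosity solution $V\in C(\Ob)$, in the sense of \cite{CIL}, that equals $g$ on $\partial\Omega$.
\end{enumerate}
\end{assumption}

Items (i) and (ii) are assumed in \cite{GPOC}, and (iii) is the conclusion of \cite[Prop.~2.7]{GPOC}.

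Fix a concave nondecreasing modulus of continuity $\omega$ shared by $V$ and all the functions $\ell(\cdot,c)$, with $\omega(t)\ge t$ on $[0,1]$. Concavity gives
\begin{equation}\label{eq:omega}
\omega(t)\le\omega(h)\max\{1,t/h\}\qquad(t\ge0,\ h>0).
\end{equation}
A \emph{critic} is any function $W\in C(\Ob)$. Its error near the boundary is
\[
\bd_h(W):=\max\{|W(x)-V(x)|:x\in\Ob,\ \dist(x,\partial\Omega)\le h\}.
\]
This can be estimated from the boundary data, since
\begin{equation}\label{eq:bd}
\bd_h(W)\le\omega(h)+\max\{|W(x)-g(\xi)|:x\in\Ob,\ \xi\in\partial\Omega,\ |x-\xi|\le h\}.
\end{equation}

Anchors are drawn from a law $\nu_{\rm cov}$ with full support in $\Ob$. Let $\mu(\rho)$ be the infimum of its mass over the balls of radius $\rho$ contained in $\Omega$. By compactness, $\mu(\rho)>0$. For rates we assume that
\begin{equation}\label{eq:density}
\mu(\rho)\ge(\rho/D)^n
\end{equation}
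for some $D>0$. The uniform law satisfies this with $D$ the radius of a ball of volume $|\Omega|$.

\subsection{Sampled contact tests}
\begin{definition}\label{def:test}
A \emph{test} $\theta$ consists of a compact search region $K\subset\Ob$, an acceptance region $O$ contained in $\Omega$ and in the interior of $K$, and $C^2$ functions $Q^b$ for $b\in\{-1,+1\}$. Given a critic $W$ and proposed contacts $\zeta^b\in K$, the \emph{contact error} and the \emph{violation} are
\begin{align*}
\Delta(\theta)&:=\max_{b=\pm1}\Big\{\max_K b(W-Q^b)-b(W-Q^b)(\zeta^b)\Big\},\\
R(\theta)&:=\max_{b=\pm1}\ \mathbf 1_{\{\zeta^b\in O\}}\Big[bF\big(\zeta^b,W(\zeta^b),\nabla Q^b(\zeta^b),\nabla^2Q^b(\zeta^b)\big)\Big]_+ .
\end{align*}
The contacts are \emph{exact} if $\Delta=0$. For a law $\nu$ of tests and measurably chosen contacts, the \emph{loss} is
\[
\J:=\E_{\theta\sim\nu}\min\{1,R(\theta)^2\}.
\]
\end{definition}

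Markov's inequality gives
\begin{equation}\label{eq:markov}
\nu(R\ge t\text{ or }\Delta>\delta)\le t^{-2}\J+\nu(\Delta>\delta)\qquad(0<t\le1).
\end{equation}

The \emph{SPD tests} of \cite{GPOC} are $\theta=(x,M)\sim\nu_{\rm cov}\otimes\nu_{\mathcal M}$, where $\nu_{\mathcal M}$ is a law on positive definite matrices and
\[
K=\Ob,\qquad O=\Omega,\qquad Q^b(\zeta)=\tfrac b2|\zeta-x|_M^2,\qquad |v|_M^2:=v^\top Mv .
\]
In V-GAC the contacts are the outputs of a proximal network.

\subsection{The known consistency theorem}
For critics $V_k$ with contact errors $\Delta_k$ and losses $\J_k$, consider the conditions
\begin{gather}
\Delta_k\to0\ \text{ in $\nu$-probability},\label{eq:A}\\
\lim_{h\to0}\limsup_{k\to\infty}\bd_h(V_k)=0,\label{eq:B}\\
\J_k\to0.\label{eq:C}
\end{gather}

Theorem~3.4 of \cite{GPOC} concerns SPD tests. It assumes that $\sup_\theta\Delta_k\to0$, that the critics are equibounded and equicontinuous, and that the boundary loss, the mean policy gap, and the expected viscosity loss all tend to zero. It concludes that each subsequential limit equals $g$ on $\partial\Omega$ and has exact contacts with $R=0$ for almost every test.

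\begin{lemma}\label{lem:hyp}
The hypotheses of \cite[Thm.~3.4]{GPOC} imply \eqref{eq:A}--\eqref{eq:C}.
\end{lemma}
\begin{proof}
Condition \eqref{eq:A} is immediate. Since all subsequential limits have trace $g$, the Arzel\`a--Ascoli theorem gives $V_k\to g$ uniformly on $\partial\Omega$. Equicontinuity and \eqref{eq:bd} then give \eqref{eq:B}.

The viscosity loss $L_{\rm Visc}$ of \cite{GPOC} uses the operator $F-\mathrm{gap}$, where $\mathrm{gap}\ge0$ is the suboptimality of the actor's control at the tested jet. If $R^\pi$ is the violation for that operator, then $R\le R^\pi+\mathrm{gap}$, with the gap taken at $\zeta^{+1}$. Hence $\min\{1,R^2\}\le2(R^\pi)^2+2\,\mathrm{gap}$. The training anchor law dominates $\rho_{\rm cover}\nu_{\rm cov}$ for a fixed $\rho_{\rm cover}>0$. In the notation of \cite{GPOC}, where $L_{\rm jet}-L^\star_{\rm jet}$ is the mean gap, this gives
\[
\J\le2\rho_{\rm cover}^{-1}\big(\E_{\mathcal M}L_{\rm Visc}+L_{\rm jet}-L^\star_{\rm jet}\big),
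\]
and \eqref{eq:C} follows.
\end{proof}

\section{Methodology}\label{sec:method}
Both of our upper bounds show that a critic far from $V$ fails a set of tests whose probability has a lower bound independent of the critic. We write $\|\cdot\|_\infty$ for the supremum norm.

\subsection{An error bound for the SPD loss}
Put $\bar a:=\max_{\Ob\times U}\tr a$ and $m_\alpha:=\nu_{\mathcal M}\{\alpha I\preceq M\preceq2\alpha I\}$.

\begin{theorem}\label{thm:spd}
Let $\beta>0$. There is a constant $C_0$, depending only on $\beta$, $L$, and $\|f\|_\infty$, with the following property. Let $h,\tau\in(0,1]$ and $\alpha:=\omega(h)/h^2$. If a critic satisfies
\[
\|W-V\|_\infty>\bd_{8h}(W)+C_0\big(\omega(h)+\alpha\bar a+\tau\big),
\]
then, for SPD tests and any measurable choice of contacts,
\[
\nu\big(R\ge\tau\text{ or }\Delta>\tau^2/\alpha\big)\ge m_\alpha\,\mu(\tau/\alpha).
\]
\end{theorem}
\begin{proof}
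See Appendix~\ref{app:spd}.
\end{proof}

\begin{corollary}\label{cor:spd}
Consider SPD tests with $\beta>0$.
\begin{enumerate}
\item[(i)] Assume \eqref{eq:A} and \eqref{eq:C}. For every $h\in(0,1]$ such that $\alpha=\omega(h)/h^2$ has $m_\alpha>0$,
\[
\limsup_k\|V_k-V\|_\infty\le\limsup_k\bd_{8h}(V_k)+C_0\big(\omega(h)+\alpha\bar a\big).
\]
\item[(ii)] Let $\Sigma\equiv0$ and let $m_\alpha>0$ for arbitrarily large $\alpha$. Then \eqref{eq:A}--\eqref{eq:C}, and in particular the hypotheses of \cite[Thm.~3.4]{GPOC}, imply $V_k\to V$ uniformly.
\item[(iii)] Assume \eqref{eq:density}, $\omega(t)=\Lambda_0t$, $\alpha\ge\Lambda_0$, $m_\alpha>0$, and $\Delta\le\delta$. Then
\begin{equation}\label{eq:spdrate}
\|W-V\|_\infty\le\bd_{8\Lambda_0/\alpha}(W)+C_0\bigg[\frac{\Lambda_0^2}{\alpha}+\alpha\bar a+\sqrt{\alpha\delta}+\Big(\frac{(\alpha D)^n\J}{m_\alpha}\Big)^{\frac1{n+2}}\bigg],
\end{equation}
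provided each of the last two terms in the bracket is less than $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For fixed $\tau$, the probability in Theorem~\ref{thm:spd} tends to zero by \eqref{eq:markov}. The hypothesis of that theorem therefore fails for large $k$, and letting $\tau\to0$ gives (i). The function $\omega(h)/h^2$ is continuous and decreasing, and it tends to infinity as $h\to0$. So (i) gives (ii). For (iii), take $h=\Lambda_0/\alpha$, use \eqref{eq:markov}, and let $\tau$ decrease to the larger of the last two terms.
\end{proof}

\begin{remark}\label{rem:floor}
Suppose that $\omega$ is linear, the critics are uniformly Lipschitz with exact trace, and the noise is small. The choice $\alpha\asymp\bar a^{-1/2}$ then gives a limiting error $O(\sqrt{\bar a})$. Section~\ref{sec:noise} shows that no law of SPD tests achieves a better order.
\end{remark}

\subsection{Local tests with Cauchy curvature}
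To detect the diffusion, we allow indefinite Hessians and restrict the contact search to a ball.

\begin{definition}\label{def:local}
A \emph{local test} is $\theta=(x,r,p,A)\in\Ob\times(0,1)\times\R^n\times\mathbb S(n)$, with
\[
K=\overline B_r(x),\qquad O=\overline B_{r/2}(x),\qquad Q^{\pm1}(\zeta)=Q(\zeta):=p\cdot(\zeta-x)+\tfrac12(\zeta-x)^\top A(\zeta-x).
\]
If $K\not\subset\Omega$, we set $R=\Delta=0$. Under $\nu$ the four components are independent, $x\sim\nu_{\rm cov}$, $r$ is uniform, and $p$ and $A$ have densities proportional to
\[
(1+|p|^2)^{-(n+1)/2}\qquad\text{and}\qquad\det(I+A^2)^{-(n+1)/2}.
\]
\end{definition}

The last density is the classical matrix Cauchy density; see Hua \cite{Hua}. By Weyl's integration formula, the eigenvalues of $A$ have density proportional to
\[
\prod_i(1+t_i^2)^{-(n+1)/2}\prod_{i<j}|t_i-t_j|\le\prod_i(1+t_i^2)^{-1},
\]
where we used $|t_i-t_j|^2\le(1+t_i^2)(1+t_j^2)$. The density is therefore integrable, and
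\begin{equation}\label{eq:tail}
\nu(|p|+\|A\|>t)\le C(n)/t,
\end{equation}
where $\|A\|$ is the operator norm. The law $\nu$ does not depend on the coefficients, on the critic, or on the target accuracy.

\subsection{Convergence of the learned critic}\label{sec:conv}
This subsection concerns local tests. From now on, $C\ge1$ denotes constants that depend only on $n$, $\Omega$, $\beta$, $\lambda_0$, $L$, $\|f\|_\infty$, and $\|\Sigma\|_\infty$, unless stated otherwise.

\begin{theorem}\label{thm:main}
There are $C$ and $h_0>0$, with $h_0$ depending also on $\omega$, such that the following holds. Let $0<h\le h_0$, and let $W\in C(\Ob)$ satisfy
\begin{equation}\label{eq:far}
\|W-V\|_\infty>\bd_{12h}(W)+C\omega(h).
\end{equation}
Then there is a set $\mathcal B$ of local tests with
\begin{equation}\label{eq:P}
\nu(\mathcal B)\ge P(h):=\frac1C\Big(\frac{h^2}{\omega(h)}\Big)^{N}h^{18n+18}\,\mu\Big(\frac{h^{17}}{32}\Big)
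\end{equation}
such that $R(\theta)\ge\omega(h)$ for every $\theta\in\mathcal B$ and all contacts with $\Delta(\theta)\le2^{-17}h^{35}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Conversely, every accurate critic has a small loss, whatever its derivatives are.

\begin{proposition}\label{prop:converse}
Let $\delta\ge0$, $\eta>0$, and $2\|W-V\|_\infty+\delta\le\eta$. For every $\rho\in(0,1)$,
\[
\J\le\nu(\Delta>\delta)+C\big(\omega(\rho)^2+\rho+\eta^2\rho^{-4}\big).
\]
In particular, if $\omega(t)=\Lambda_0t$ and $\Delta\le\delta$, then $\J\le C\Lambda_0^2\,\eta^{2/5}$.
\end{proposition}
\begin{proof}
Consider a test with $K\subset\Omega$, $r>2\rho$, and $\Delta\le\delta$, whose upper contact $\zeta$ lies in $O$. Then $\zeta$ maximizes $V-Q$ on $K$ up to $\eta$. Hence a maximizer $y$ of $V-Q-\eta|\cdot-\zeta|^2/\rho^2$ on $K$ satisfies $|y-\zeta|\le\rho$, and so it is interior to $K$. Since $V$ is a subsolution,
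\[
F\big(y,V(y),\nabla Q(y)+2\eta(y-\zeta)/\rho^2,A+2\eta I/\rho^2\big)\le0 .
\]
Compare this with the jet tested at $\zeta$, and treat the lower contact symmetrically. The result is
\[
R\le C\big(\omega(\rho)+\rho(|p|+\|A\|)+\eta\rho^{-2}\big).
\]
By \eqref{eq:tail}, $\E\min\{1,\rho^2(|p|+\|A\|)^2\}\le C\rho$. The tests with $r\le2\rho$ have probability at most $2\rho$. This proves the first bound. The second is trivial if $\eta\ge1$, and otherwise follows with $\rho=\eta^{2/5}$.
\end{proof}

\begin{corollary}[convergence]\label{cor:iff}
Let $V_k\in C(\Ob)$ be arbitrary critics whose contacts satisfy \eqref{eq:A}. Then $V_k\to V$ uniformly on $\Ob$ if and only if \eqref{eq:B} and \eqref{eq:C} hold.
\end{corollary}
\begin{proof}
Assume \eqref{eq:B} and \eqref{eq:C}, and fix $h\le h_0$. Since $P(h)>0$, Theorem~\ref{thm:main} and \eqref{eq:markov} show that \eqref{eq:far} fails for all large $k$. Now let $h\to0$.

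Conversely, uniform convergence implies \eqref{eq:B}. To obtain \eqref{eq:C}, apply Proposition~\ref{prop:converse} with $\eta=2\delta$, and let $k\to\infty$, then $\delta\to0$, and then $\rho\to0$.
\end{proof}

In particular, every network class that is dense in $C(\Ob)$, such as the ReLU networks, contains a sequence satisfying \eqref{eq:B} and \eqref{eq:C} with exact contacts.

\begin{corollary}[rate]\label{cor:rate}
Assume \eqref{eq:density} and $\omega(t)=\Lambda_0t^\gamma$ with $0<\gamma\le1$. Put
\[
\kappa:=(2-\gamma)N+35n+20 .
\]
There is a constant $C$, depending also on $\Lambda_0$ and $D$, such that for $0<h\le h_0$ and every critic,
\[
\J\le h^\kappa/C\ \text{ and }\ \Delta\le h^{35}/C\quad\Longrightarrow\quad\|W-V\|_\infty\le\bd_{12h}(W)+Ch^\gamma .
\]
If $\gamma=1$, the contacts are exact, and $W$ is $\Lambda_1$-Lipschitz with $W=g$ on $\partial\Omega$, then
\begin{equation}\label{eq:rate}
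\|W-V\|_\infty\le C\J^{1/(N+35n+20)},
\end{equation}
where $C$ depends also on $\Lambda_1$.
\end{corollary}
\begin{proof}
By \eqref{eq:P}, $\omega(h)^2P(h)\ge h^\kappa/C$. The implication follows from Theorem~\ref{thm:main} and \eqref{eq:markov} after enlarging $C$. In the last case $\bd_{12h}(W)\le Ch$, which gives \eqref{eq:rate} for small $\J$. For other values of $\J$, use $\|W-V\|_\infty\le C$.
\end{proof}

One finite sample of tests serves all critics, including those trained on that sample.

\begin{corollary}[finite samples]\label{cor:sample}
Let $0<h\le h_0$ and $0<\eta<1$. Draw
\[
m\ge\frac{C}{P(h)}\log\frac{2}{\eta P(h)}
\]
independent local tests $\theta_i$. With probability at least $1-\eta$, the following holds simultaneously for all $W\in C(\Ob)$. If $W$ has contacts with $\Delta(\theta_i)\le2^{-17}h^{35}$ and $R(\theta_i)<\omega(h)$ for all $i$, then $\|W-V\|_\infty\le\bd_{12h}(W)+C\omega(h)$.
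\end{corollary}
\begin{proof}
The sets $\mathcal B$ in Theorem~\ref{thm:main} have the form \eqref{eq:box}. Expressing semidefiniteness through principal minors describes them by polynomial inequalities. The number and degrees of these inequalities, and the number of parameters, depend only on $n$. The Vapnik--Chervonenkis dimension of such a family is at most some $d=d(n)$ \cite{GJ}.

The $\eps$-net theorem \cite{BEHW} states that $O(dP^{-1}\log(2/(\eta P)))$ independent samples meet, with probability at least $1-\eta$, every member of such a family that has measure at least $P$. On this event, a critic that passes all $m$ tests cannot satisfy \eqref{eq:far}.
\end{proof}

\begin{remark}
The inequality $\min\{1,R^2\}\le2(R^\pi)^2+2\,\mathrm{gap}$ from Lemma~\ref{lem:hyp} also holds for local tests. The error bounds therefore apply to a policy-conditioned loss plus the mean gap. Different jets at one point may have different optimal controls, so the actor should be allowed to depend on the tested jet.
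\end{remark}

\subsection{Optimality of the exponent}
The quadratic growth of $\kappa$ is forced already by the Laplacian. Let $\Omega=B_1$, $f=0$, $\Sigma=\sqrt2I$, and $\beta\ge0$, and let $U$ be a singleton. For $(q,B)$ in
\[
\Pi:=\{(q,B)\in\R^n\times\mathbb S(n):|q|\le1,\ \|B\|\le1\},
\]
set
\[
V(x)=q\cdot x+\tfrac12x^\top Bx,\qquad\ell=\beta V-\tr B,\qquad g=V|_{\partial\Omega},\qquad W_e=V+e(1-|x|^2).
\]
Then $V$ solves \eqref{eq:HJB}. For $0<e\le1$, the critic $W_e$ is $4$-Lipschitz, has trace $g$, and has error $e$.

\begin{theorem}\label{thm:lower}
Consider arbitrary tests as in Definition~\ref{def:test}, with $Q^b\in C^2(\R^n)$ and exact contacts.
\begin{enumerate}
\item[(i)] For every law of tests that does not depend on $(q,B,e)$, and for almost every $(q,B)\in\Pi$,
\[
\liminf_{e\to0}e^{-(N+n+2)}\J(W_e)<\infty .
\]
\item[(ii)] For every list of fewer than $e^{-(N+n)}/C$ tests, there is $(q,B)\in\Pi$ such that $W_e$ violates none of them.
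\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $\kappa_*$ be the infimum of the numbers $\kappa$ for which some law, independent of the critic and of $(\ell,g)$, yields an estimate $\|W-V\|_\infty\le C\J^{1/\kappa}$ throughout the setting of \eqref{eq:rate}. Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} give
\[
N+n+2\le\kappa_*\le N+35n+20 .
\]
Likewise, the number of fixed tests needed to certify accuracy $e$ for Lipschitz problems is $e^{-N-O(n)}$.

\section{Examples}\label{sec:examples}
All examples in this section concern SPD tests.

\subsection{Failure in the presence of noise}\label{sec:noise}
Let $\Omega=(0,3\pi)\setminus[\pi,2\pi]$, $\beta=1$, $f=0$, and $g=0$, and let $U$ be a singleton. For $\sigma=1/j$ with $j\in\mathbb N$, take $\Sigma=\sigma$ and $\ell(x)=\sigma\sin(x/\sigma)$. The solution is $V=\frac23\ell$.

The critic $W=\ell$ satisfies $bF(\zeta,W(\zeta),p,bM)=-\sigma^2M/2<0$ for all $\zeta$, $p$, $b$, and $M>0$. The constant sequence $V_k=W$, with exact contacts, therefore meets every hypothesis of \cite[Thm.~3.4]{GPOC} for every sampling law. Its error is $\sigma/3$, although $\ell$, $V$, and $W$ are $1$-Lipschitz. This matches Remark~\ref{rem:floor}.

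The assumption $\beta>0$ in Theorem~\ref{thm:spd} is also needed. If $\beta=0$, $f=0$, and $\ell=0$, then every critic passes every SPD test.

The obstruction occurs for all noisy dynamics.

\begin{proposition}\label{prop:noise}
Let $\beta,f,\Sigma$ be as in Assumption~\ref{ass}, with $\Sigma\not\equiv0$. There are $\ell$ and $g$ such that $V$ is a polynomial and some smooth $W\ne V$, equal to $V$ near $\partial\Omega$, has no violation at any exact contact of any SPD test.
\end{proposition}
\begin{proof}
Choose $x_0,c_0,\rho$ so that $\overline B_{2\rho}(x_0)\subset\Omega$ and $\tr a(\cdot,c_0)>0$ on $\overline B_\rho(x_0)$. Put
\[
V=\tfrac12|x-x_0|^2+|x-x_0|^4,\qquad\ell=\beta V-\cA(x,\nabla V,\nabla^2V;c)+|c-c_0|,\qquad g=V|_{\partial\Omega}.
\]
Then $V$ is a classical solution. Let $W=V+\chi$, where $0\ne\chi\in C_c^\infty(B_\rho(x_0))$ is small in $C^1$.

A contact outside $B_\rho(x_0)$ gives no violation, because $W=V$ near it. At a contact $\zeta\in B_\rho(x_0)$ the tested gradient is $\nabla W(\zeta)$. With $X:=bM-\nabla^2V(\zeta)$, the tested value of $F$ is
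\[
-\min_c\big\{|c-c_0|+\tfrac12\tr(a(\zeta,c)X)\big\}+O(\|\chi\|_{C^1}).
\]
If $b=-1$, then $X\preceq-I$. Taking $c=c_0$ shows that this value is positive for small $\chi$. If $b=1$, then for every unit vector $v$,
\[
\rho^2v^\top Mv\ge W(\zeta+\rho v)+W(\zeta-\rho v)-2W(\zeta)\ge\rho^2v^\top\nabla^2V(\zeta)v+2\rho^4-4\|\chi\|_\infty .
\]
Thus $X\succeq\rho^2I$ for small $\chi$. The function $|c-c_0|+\frac12\rho^2\tr a$ has a positive minimum on $\overline B_\rho(x_0)\times U$, so the tested value is negative for small $\chi$.
\end{proof}

\subsection{Sharpness in deterministic problems}
When $\Sigma=0$, each of the three remaining terms in the bracket of \eqref{eq:spdrate} has the right order. Take $\Omega=B_1$, $\beta=1$, uniform anchors, $\alpha\ge16$, and $m_\alpha=1$.

\emph{Curvature.} Let $f=0$ and $\ell=V=|x|$. Define $W=\frac{3\alpha}2|x|^2+\frac1{6\alpha}$ on $B_{1/(3\alpha)}$ and $W=V$ elsewhere. There is no lower violation because $W\ge V$. No exact upper contact lies in $B_{1/(3\alpha)}$, because $\nabla^2W=3\alpha I$ there. Hence $\J=0$, while the error is $1/(6\alpha)$.

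\emph{Loss.} Let $f(x,c)=c\in\overline B_1$ and $\ell=g=0$, so that $F=r+|p|$ and $V=0$. Let $W=-\tau(1-|x|/\rho)_+$ with $\tau\le1$ and $\rho\le1/2$, and use exact contacts. An upper violation requires $|x|<\rho$. A lower violation is at most $\tau$ and requires $|x|\le\rho+\tau/\alpha$. Hence $\limsup_{\rho\to0}\J\le\tau^{n+2}\alpha^{-n}$, while the error is $\tau$.

\emph{Contact error.} In the last example take $\rho=1/2$. Propose $\zeta^{+1}=x$ and a point $\zeta^{-1}\in\Ob$ at distance $\tau/\alpha$ from $x$. Then $R=0$. Since $W$ is $2\tau$-Lipschitz, $\Delta\le5\tau^2/\alpha$. The error is again $\tau$.

\section{Concluding Remarks}
SPD tests identify the value function of deterministic problems and approximate it, in discounted Lipschitz problems, to the order of the noise. Local tests with Cauchy curvature identify it in general, with an exponent that is optimal to leading order in the dimension. The linear term in $\kappa_*$ is not determined here.

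Like \cite[Thm.~3.4]{GPOC}, our results assume accurate contacts and a small loss. They do not assert that gradient training achieves either. Theorem~\ref{thm:lower} shows that a substantially better worst-case exponent requires tests adapted to the critic or to the costs.

\appendix
\section*{Appendix overview}
Appendices~\ref{app:spd}, \ref{app:main}, and \ref{app:lower} prove Theorems~\ref{thm:spd}, \ref{thm:main}, and \ref{thm:lower}, respectively. They can be read independently.

\section{Proof of Theorem~\ref{thm:spd}}\label{app:spd}
Write $e=\omega(h)=\alpha h^2$, so that $1/\alpha\le h\le e$. We treat the case $E:=\max(W-V)=\|W-V\|_\infty$. The other case follows on replacing $W,V,F$ by $-W,-V,-F(x,-r,-p,-A)$, because all estimates below are uniform in the control.

Fix $M$ with $\alpha I\preceq M\preceq2\alpha I$. By Fubini's theorem, it suffices to find a ball of anchors in $\Omega$, of radius $\tau/\alpha$, on which $\Delta\le\tau^2/\alpha$ implies $R\ge\tau$.

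Let $(z,y)$ maximize $W(z)-V(y)-\frac14|z-y|_M^2$ over $\Ob\times\Ob$. Comparison with $(z,z)$ gives $\frac\alpha4|z-y|^2\le\omega(|z-y|)$, so $|z-y|\le4h$ by \eqref{eq:omega}. Moreover $W(z)-V(y)\ge E$. If $C_0\ge4$, then $W(z)-V(z)\ge E-4e>\bd_{8h}(W)$, and hence $\overline B_{8h}(z)\subset\Omega$.

Put $p_0=\frac12M(z-y)$, so that $|p_0|\le4\alpha h$. Maximality in each variable, and the supersolution property of $V$, give
\begin{gather}
F(y,V(y),p_0,-M/2)\ge0,\label{eq:super}\\
W(z+v)-W(z)\le p_0\cdot v+\tfrac14|v|_M^2\qquad(z+v\in\Ob).\label{eq:above}
\end{gather}

Take $x=\frac12(z+y)+w$ with $|w|\le\tau/\alpha$. These anchors lie in $\Omega$. Let $\zeta=z+v$ be an upper contact with error at most $\tau^2/\alpha$. Comparing it with $z$ yields
\begin{equation}\label{eq:opt}
W(\zeta)-W(z)\ge p_0\cdot v-Mw\cdot v+\tfrac12|v|_M^2-\tau^2/\alpha .
\end{equation}
Together with \eqref{eq:above}, this gives $\frac14|v|_M^2\le|w|_M|v|_M+\tau^2/\alpha$. Therefore
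\[
|v|_M\le4|w|_M+2\tau/\sqrt\alpha\le8\tau/\sqrt\alpha,\qquad|v|\le8\tau/\alpha\le8h .
\]
In particular $\zeta\in\Omega$ and $|\zeta-y|\le12h$. The tested gradient $p=p_0+M(v-w)$ satisfies $|p-p_0|\le18\tau$. By \eqref{eq:opt},
\[
W(\zeta)\ge W(z)-|p_0||v|-\tfrac12|w|_M^2-\tau^2/\alpha\ge W(z)-34e .
\]
Comparing with \eqref{eq:super} term by term, we obtain
\[
F(\zeta,W(\zeta),p,M)\ge\beta(E-34e)-12e-48Le-18\|f\|_\infty\tau-\tfrac32\alpha\bar a .
\]
The right side is at least $\tau$ when $C_0$ is large enough in terms of $\beta$, $L$, and $\|f\|_\infty$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the scales
\[
e=\omega(h),\qquad\eps=h^2/e,\qquad\Lambda=e/h,\qquad s=h^2,\qquad r_0=h^{17}/2 .
\]
We take $h$ small enough that $e\le1$. Then $\eps\le h\le e\le1\le\Lambda\le1/\eps$ and $s/\eps=e$. Let $j_t$ be a standard nonnegative mollifier supported in $\overline B_t$.

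We say that $(p,A)$ \emph{touches $w$ at $z$ with radius $\rho$} if
\[
w(z+v)\le w(z)+p\cdot v+\tfrac12v^\top Av\qquad\text{for }|v|\le\rho .
\]

\subsection{Transfer from an envelope}
The first lemma is a quantitative form of the standard transfer of jets from a sup-convolution; compare the appendix of \cite{CIL}. We keep the term $\eps A^2/9$ and track the radius.

\begin{lemma}\label{lem:transfer}
Let $w$ be bounded and continuous on $\R^n$, and let
\[
u(x)=\max_\zeta\big\{w(\zeta)-|\zeta-x|^2/(2\eps)\big\}.
\]
Suppose that $(p,B)$ touches $u$ at $y$ with radius $\rho$, and let $z$ attain the maximum defining $u(y)$. Then $p=(z-y)/\eps$, and there is $A\in\mathbb S(n)$ with $\|A\|\le3/\eps$ such that $(p,A)$ touches $w$ at $z$ with radius $\rho/2$. If $y,z\in\Ob$, then for every $c\in U$,
\[
\cA\big(z,p,A+\tfrac\eps9A^2;c\big)\le\cA(y,p,B;c)+(L+L^2)|z-y|^2/\eps .
\]
\end{lemma}
\begin{proof}
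We have $u(y+v)\ge u(y)+(z-y)\cdot v/\eps-|v|^2/(2\eps)$. Hence $p=(z-y)/\eps$ and $B\succeq-I/\eps$. Set
\[
T=(I+\eps B/2)^{-1},\qquad A=(I-T^2)/\eps .
\]
Then $0\prec T\preceq2I$ and $\|A\|\le3/\eps$. From $BT=2(I-T)/\eps$ we get
\[
A=TBT+(I-T)^2/\eps,\qquad BT-A=(I-T)^2/\eps\succeq\tfrac\eps9A^2 .
\]
For $|v|\le\rho/2$ we have $|Tv|\le\rho$, and so
\[
w(z+v)\le u(y+Tv)+\frac{|z-y+(I-T)v|^2}{2\eps}\le w(z)+p\cdot v+\tfrac12v^\top Av .
\]

For fixed $\xi$, the convex function $\xi'\mapsto\xi'^\top B\xi'+\frac2\eps|\xi-\xi'|^2$ has its minimum at $\xi'=T\xi$, with value $\xi^\top BT\xi$. Therefore
\[
\xi^\top\big(A+\tfrac\eps9A^2\big)\xi\le\xi'^\top B\xi'+\tfrac2\eps|\xi-\xi'|^2\qquad(\xi,\xi'\in\R^n).
\]
Sum this over corresponding columns of $\Sigma(z,c)$ and $\Sigma(y,c)$, and divide by two. The drift terms differ by at most $L|z-y||p|=L|z-y|^2/\eps$.
\end{proof}

\subsection{A touching paraboloid for one control}
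The jet of a mollified function need not touch the original function. For a fixed control, it can be replaced by a touching paraboloid on which the generator is at most $Ce$ larger. The construction uses the Yosida approximation of a frozen generator.

\begin{lemma}\label{lem:resolvent}
Let $h$ be small. Let $u:\R^n\to\R$ be bounded and $7\Lambda$-Lipschitz, with $u+|\cdot|^2/(2\eps)$ convex, and put $\bar u=u*j_s$. Suppose that $B_h(x_0)\subset\Omega$ and $\nabla^2\bar u(x_0)\preceq I/\eps$. Then for every $c\in U$ there are $y\in\overline B_{2s}(x_0)$ and a pair $(p,B)$ touching $u$ at $y$ with radius $h^{17}$, such that
\[
\cA(y,p,B;c)\le\cA\big(x_0,\nabla\bar u(x_0),\nabla^2\bar u(x_0);c\big)+Ce .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: freezing the coefficients.} Let $L_a\le C$ be a Lipschitz constant of $a(\cdot,c)$ in operator norm. Put $f_0=f(x_0,c)$ and $a_0=a(x_0,c)+2L_asI$. Then
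\begin{equation}\label{eq:freeze}
0\preceq a_0-a(y,c)\preceq4L_asI\qquad(|y-x_0|\le2s).
\end{equation}
Let $\cD=f_0\cdot\nabla+\frac12\tr(a_0\nabla^2)$ and $m=\cD\bar u(x_0)$. The hypotheses give $\|\nabla^2\bar u(x_0)\|\le1/\eps$, so
\begin{equation}\label{eq:m}
|m|\le C/\eps,\qquad m\le\cA\big(x_0,\nabla\bar u(x_0),\nabla^2\bar u(x_0);c\big)+Ce .
\end{equation}

\emph{Step 2: the resolvent.} Let $\lambda=h^{-7}$. Let $S$ be exponential with rate $\lambda$, and let $\xi$ be an independent standard Gaussian vector. Define
\[
Z=Sf_0+\sqrt S\,a_0^{1/2}\xi,\qquad\cG\phi(x)=\E\phi(x+Z).
\]
The operator $\cG$ is a contraction in the supremum norm and commutes with derivatives and mollification. For smooth bounded $\phi$ with bounded derivatives, integration by parts in $S$ gives
\begin{equation}\label{eq:res}
\cG\phi-\phi=\lambda^{-1}\cG\cD\phi=\lambda^{-1}\cD\cG\phi .
\end{equation}
Also $|\E Z|+\E|Z|^2\le C/\lambda$.

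Put $q=u-\cG u$. At each $x$, semiconvexity provides a vector $\pi$ with $|\pi|\le7\Lambda$ such that $u(x+Z)\ge u(x)+\pi\cdot Z-|Z|^2/(2\eps)$. Hence
\begin{equation}\label{eq:qupper}
q\le C(\Lambda+1/\eps)/\lambda\le Ceh^5\quad\text{on }\R^n.
\end{equation}
Applying \eqref{eq:res} twice gives
\[
\lambda\,(q*j_s)(x_0)=-m-\lambda^{-1}\cG\cD^2\bar u(x_0).
\]
Here $\|\cD^2\bar u\|_\infty\le C\Lambda s^{-3}=Ce\lambda$. So there is $x_1\in\overline B_s(x_0)$ with
\begin{equation}\label{eq:x1}
\lambda q(x_1)\ge-m-Ce .
\end{equation}
By \eqref{eq:m}, it follows that $q(x_1)\ge-Ceh^5$.

\emph{Step 3: a smooth test function.} Let $\phi=\cG(u*j_{h^8})$. Since $\|u-u*j_{h^8}\|_\infty\le7\Lambda h^8=7e/\lambda$, identity \eqref{eq:res} gives
\begin{equation}\label{eq:phi}
|u-\phi-q|\le7e/\lambda,\qquad|\cD\phi+\lambda q|\le14e .
\end{equation}
Moreover $\|\nabla^3\phi\|_\infty\le C\Lambda h^{-16}=Ceh^{-17}$.

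Let $y$ maximize $u-\phi-e|\cdot-x_1|^2$ over $\R^n$. Comparison with $x_1$ gives
\[
e|y-x_1|^2\le q(y)-q(x_1)+14e/\lambda .
\]
By \eqref{eq:qupper} and the lower bound on $q(x_1)$, we get $|y-x_1|^2\le Ch^5\le s^2$ for small $h$. Thus $|y-x_0|\le2s$. The same inequality gives $\lambda q(y)\ge\lambda q(x_1)-14e$. With \eqref{eq:x1} and \eqref{eq:phi}, this yields $\cD\phi(y)\le m+Ce$.

By Taylor's theorem, the pair
\[
p=\nabla\phi(y)+2e(y-x_1),\qquad B=\nabla^2\phi(y)+CeI
\]
touches $u$ at $y$ with radius $h^{17}$, for a suitable $C$. It satisfies
\[
f_0\cdot p+\tfrac12\tr(a_0B)\le m+Ce .
\]

\emph{Step 4: restoring the coefficients.} Since $(p,B)$ touches $u$, we have $|p|\le7\Lambda$ and $B\succeq-I/\eps$. By \eqref{eq:freeze},
\[
\tr\big((a(y,c)-a_0)B\big)\le\eps^{-1}\tr\big(a_0-a(y,c)\big)\le Cs/\eps=Ce .
\]
Also $|f(y,c)-f_0||p|\le Cs\Lambda\le Ce$. Hence $\cA(y,p,B;c)\le m+Ce$, and \eqref{eq:m} completes the proof.
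\end{proof}

\subsection{A violated test}
Fix a bounded, smooth, Lipschitz function $\psi\ge0$ on $\R^n$ such that
\begin{equation}\label{eq:psi}
\beta\psi-\cA(x,\nabla\psi,\nabla^2\psi;c)\ge1\quad\text{on }\Ob\times U .
\end{equation}
If $\beta>0$, take $\psi=1/\beta$. Otherwise take $\psi=k_3-k_2\exp(k_1x^{(1)})$ near $\Ob$, where $x^{(1)}$ is the first coordinate and $k_1,k_2,k_3$ are chosen large in this order, and multiply by a cutoff.

\begin{lemma}\label{lem:witness}
There is a constant $C_1$ such that the following holds for every $k\ge1$ and every $h$ that is small enough in terms of $k$, $\omega$, and the data. Suppose that
\[
\|W-V\|_\infty>\bd_{12h}(W)+(k\|\psi\|_\infty+8)e .
\]
Then there are a sign $b$, a point $z$ with $B_h(z)\subset\Omega$, and a pair $(p_0,A_0)$ with $|p_0|\le7\Lambda$ and $\|A_0\|\le3/\eps$, such that $(bp_0,bA_0)$ touches $bW$ at $z$ with radius $r_0$ and
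\begin{equation}\label{eq:witness}
bF\big(z,W(z),p_0,A_0+b\tfrac\eps9A_0^2\big)\ge(k-C_1)e .
\end{equation}
\end{lemma}
\begin{proof}
We require $h\le1/42$ and $kh\|\nabla\psi\|_\infty\le1$. No constant below depends on $k$.

\emph{Step 1: truncation.} Extend $V$ to a bounded function on $\R^n$ with modulus $\omega$, by truncating its McShane extension. Choose $b$ with $\max b(W-V)=\|W-V\|_\infty$, and put
\[
\widetilde V=V+bke\psi,\qquad E=\max_{\Ob}b(W-\widetilde V).
\]
Then $E-8e>\bd_{12h}(W)$. Define $\Theta=\max\{b(W-\widetilde V),E-8e\}$ on $\Ob$, and $\Theta=E-8e$ elsewhere. Put $\widetilde W=\widetilde V+b\Theta$. Then $b\widetilde W\ge bW$ on $\Ob$. Since $b(W-\widetilde V)\le|W-V|$,
\begin{equation}\label{eq:active}
\Theta(x)>E-8e\quad\Longrightarrow\quad\overline B_{12h}(x)\subset\Omega\ \text{ and }\ \widetilde W(x)=W(x).
\end{equation}
In particular $\Theta$ is continuous on $\R^n$.

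Set $(w_1,w_2)=(\widetilde W,\widetilde V)$ if $b=1$, and $(w_1,w_2)=(\widetilde V,\widetilde W)$ if $b=-1$. In both cases $w_1-w_2=\Theta\in[E-8e,E]$. For $t=|x-x'|/h$, inequality \eqref{eq:omega} gives
\begin{equation}\label{eq:osc}
|\widetilde V(x)-\widetilde V(x')|\le(2+2t)e,\qquad|w_i(x)-w_i(x')|\le(10+2t)e .
\end{equation}

\emph{Step 2: envelopes.} Define
\[
u_1(x)=\max_{\zeta\in\R^n}\Big\{w_1(\zeta)-\frac{|\zeta-x|^2}{2\eps}\Big\},\qquad u_2(x)=\min_{\zeta\in\R^n}\Big\{w_2(\zeta)+\frac{|\zeta-x|^2}{2\eps}\Big\}.
\]
By \eqref{eq:osc}, an extremizer at distance $th$ from $x$ satisfies $t^2/2\le10+2t$, so $t\le7$. Hence $u_1$ and $-u_2$ are bounded and $7\Lambda$-Lipschitz. Both become convex after adding $|\cdot|^2/(2\eps)$.

Call $x$ \emph{good} if $u_1(x)-u_2(x)\ge E-e$. Let $\zeta_1,\zeta_2$ be extremizers at a good point $x$, let $\zeta_*$ be the one belonging to $\widetilde W$, and put $t=|\zeta_1-\zeta_2|/h$. We have
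\[
w_1(\zeta_1)-w_2(\zeta_2)=\Theta(\zeta_*)+\widetilde V(\zeta_1)-\widetilde V(\zeta_2),
\]
and the two quadratic penalties sum to at least $et^2/4$. Therefore
\[
E-e\le\Theta(\zeta_*)+(2+2t-t^2/4)e .
\]
Since $2+2t-t^2/4\le6$, we get $\Theta(\zeta_*)\ge E-7e$. Since $\Theta\le E$, we also get $t<10$. By \eqref{eq:active}, at every good point,
\begin{equation}\label{eq:good}
\widetilde W(\zeta_*)=W(\zeta_*),\qquad B_h(x)\cup B_h(\zeta_1)\cup B_h(\zeta_2)\subset\Omega .
\end{equation}

Let $\bar u=u_1*j_s$, so that $|\bar u-u_1|\le7eh$. Since $u_1-u_2\ge\Theta$, the closed set $\{\bar u-u_2\ge E-7eh\}$ is nonempty. It consists of good points and is therefore bounded. Hence $\bar u-u_2$ has a global maximizer $x_0$, which lies in this set. The Lipschitz bounds give
\begin{equation}\label{eq:near}
u_1(y)-u_2(y')\ge E-42eh\ge E-e>0\qquad\big(y,y'\in\overline B_{2s}(x_0)\big).
\end{equation}
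In particular every point of $\overline B_{2s}(x_0)$ is good.

\emph{Step 3: a lower test for all controls.} Put $\bar p=\nabla\bar u(x_0)$ and $\bar A=\nabla^2\bar u(x_0)$. The function $u_2-\bar u$ has a minimum at $x_0$, so semiconcavity of $u_2$ gives $\bar A\preceq I/\eps$. Since $\|\nabla^3\bar u\|_\infty\le Ceh^{-5}$, the pair $(-\bar p,-\bar A+CeI)$ touches $-u_2$ at $x_0$ with radius $h^{17}$.

Let $z_2$ be an extremizer for $u_2(x_0)$, so that $|z_2-x_0|^2/\eps\le49e$. Lemma~\ref{lem:transfer}, applied to $-w_2$, gives a pair $(-p_2,-A_2)$ touching $-w_2$ at $z_2$ with radius $r_0$, such that
\begin{equation}\label{eq:low}
\cA\big(z_2,p_2,A_2-\tfrac\eps9A_2^2;c\big)\ge\cA(x_0,\bar p,\bar A;c)-Ce\qquad\text{for all }c\in U.
\end{equation}
Put
\[
F_2=F\big(z_2,w_2(z_2),p_2,A_2-\tfrac\eps9A_2^2\big),
\]
and fix a control $c$ attaining the minimum in this expression.

\emph{Step 4: an upper test for that control.} Apply Lemma~\ref{lem:resolvent} to $u_1$, $x_0$, and $c$, obtaining a point $y\in\overline B_{2s}(x_0)$. Let $z_1$ be an extremizer for $u_1(y)$. Lemma~\ref{lem:transfer} gives a pair $(p_1,A_1)$ touching $w_1$ at $z_1$ with radius $r_0$, such that
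\begin{equation}\label{eq:up}
\cA\big(z_1,p_1,A_1+\tfrac\eps9A_1^2;c\big)\le\cA(x_0,\bar p,\bar A;c)+Ce .
\end{equation}
Both pairs satisfy $|p_i|\le7\Lambda$ and $\|A_i\|\le3/\eps$.

By \eqref{eq:near}, $w_1(z_1)\ge u_1(y)>u_2(x_0)\ge w_2(z_2)$. Also $|z_1-z_2|\le15h$, so $|\ell(z_1,c)-\ell(z_2,c)|\le15e$. Combining these facts with \eqref{eq:low} and \eqref{eq:up}, we obtain
\[
F_1:=F\big(z_1,w_1(z_1),p_1,A_1+\tfrac\eps9A_1^2\big)\ge F_2-C_1e .
\]

\emph{Step 5: conclusion.} Suppose $b=1$. By \eqref{eq:psi}, $w_2=V+ke\psi$ is a viscosity supersolution of $F=ke$. Ellipticity then gives $F_2\ge ke$, and hence $F_1\ge(k-C_1)e$. Take $(z,p_0,A_0)=(z_1,p_1,A_1)$.

Suppose $b=-1$. Now $w_1=V-ke\psi$ is a subsolution of $F=-ke$. So $F_1\le-ke$, and hence $-F_2\ge(k-C_1)e$. Take $(z,p_0,A_0)=(z_2,p_2,A_2)$.

In both cases $(bp_0,bA_0)$ touches $b\widetilde W$ at $z$. By \eqref{eq:good}, $\widetilde W(z)=W(z)$ and $B_h(z)\subset\Omega$. Since $bW\le b\widetilde W$, the same pair touches $bW$.
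\end{proof}

\subsection{The probability of a violation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:witness} with a constant $k$ to be fixed below. Put
\[
\Gamma=\tfrac1{18}\big(eI+\eps A_0^2\big),
\]
and let $\mathcal B$ be the set of tests $(x,r,p,A)$ with
\begin{equation}\label{eq:box}
\begin{gathered}
|x-z|\le r_0/16,\qquad r_0/4\le r\le r_0/2,\\
\Gamma\preceq b(A-A_0)\preceq2\Gamma,\qquad|p+A(z-x)-p_0|\le2^{-15}er_0 .
\end{gathered}
\end{equation}

\emph{Every test in $\mathcal B$ is violated.} Such a test has $z\in\overline B_r(x)\subset B_{r_0}(z)\subset\Omega$ and $\|A\|\le5/\eps$. Let $\zeta=z+v$ be its contact of sign $b$, with $\Delta\le2^{-17}h^{35}\le2^{-15}er_0^2$. Near-optimality of $\zeta$ and the touching property give
\begin{equation}\label{eq:sandwich}
b\big(Q(\zeta)-Q(z)\big)-\Delta\le b\big(W(\zeta)-W(z)\big)\le bp_0\cdot v+\tfrac b2v^\top A_0v .
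\end{equation}
It follows that
\[
\frac e{36}|v|^2\le\tfrac12v^\top\Gamma v\le|\nabla Q(z)-p_0|\,r_0+\Delta\le2^{-14}er_0^2 .
\]
Thus $|v|\le r_0/16$ and $|\zeta-x|\le r_0/8\le r/2$, so $\zeta$ lies in the acceptance region.

Since $r_0/\eps\le e$, we have $|\nabla Q(\zeta)-p_0|\le Ce$. The first inequality in \eqref{eq:sandwich} gives $bW(\zeta)\ge bW(z)-Ce$. Moving the coefficients from $z$ to $\zeta$ changes $F$ by at most $\omega(r_0)+Cr_0/\eps\le Ce$. By ellipticity and \eqref{eq:witness},
\[
bF\big(\zeta,W(\zeta),\nabla Q(\zeta),A\big)\ge bF\big(z,W(z),p_0,A_0+2b\Gamma\big)-Ce\ge(k-C_2)e,
\]
where $C_2$ does not depend on $k$. Fix $k=C_2+1$. Then $R\ge e$. This choice also determines $h_0$ and the constant in \eqref{eq:far}.

\emph{The probability of the curvature condition.} The linear map $X\mapsto\Gamma^{1/2}X\Gamma^{1/2}$ of $\mathbb S(n)$ has determinant $(\det\Gamma)^{(n+1)/2}$. Since $\eps\le e$, we have $\Gamma\succeq\frac\eps{18}(I+A_0^2)$. The matrices allowed by \eqref{eq:box} therefore fill a set of volume at least
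\[
C^{-1}\eps^N\det(I+A_0^2)^{(n+1)/2}.
\]
Let $\chi(t)=t+(1+3|t|)/9$, which is increasing. Because $e\le1$ and $\eps\|A_0\|\le3$, each allowed matrix satisfies $bA_0\preceq bA\preceq\chi(bA_0)$. Let $t_i$ be the ordered eigenvalues of $bA_0$. By the min--max principle, the $i$th eigenvalue of $bA$ lies in $[t_i,\chi(t_i)]$. Hence
\[
\det(I+A^2)\le C\det(I+A_0^2).
\]
The determinant in the volume thus cancels the one in the density. The curvature condition has probability at least $\eps^N/C$, whatever $A_0$ is.

\emph{The other conditions.} Given admissible $x$ and $A$, the slope $p$ ranges over a ball of radius $2^{-15}er_0$ inside $\{|p|\le C\Lambda\}$. This has probability at least
\[
(er_0)^n\Lambda^{-n-1}/C\ge h^{18n+1}/C .
\]
The condition on $r$ has probability $h^{17}/8$, and the condition on $x$ has probability at least $\mu(h^{17}/32)$. The product of the four bounds is \eqref{eq:P}.
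\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the area formula on a contact set, as in the Alexandrov--Bakelman--Pucci argument. In the present setting,
\[
F(x,r,p,A)=\beta(r-V(x))-\tr(A-B).
\]
An accepted exact contact is a local extremum in $\Omega$. At a lower contact, $\nabla^2Q^{-1}\preceq B-2eI$. Thus $F\ge2ne>0$ there, and no violation occurs.

At an upper contact $\zeta$, write $\phi=Q^{+1}$ and $X=\nabla^2\phi(\zeta)-B+2eI$. Then $X\succeq0$ and $F\le(\beta+2n)e-\tr X$. Hence $R\le(\beta+2n)e$, and a violation requires
\begin{equation}\label{eq:detect}
X\succeq0,\qquad\tr X\le(\beta+2n)e,\qquad q=\nabla\phi(\zeta)-(B-2eI)\zeta .
\end{equation}
Let $\mathcal Z_\phi$ be the closed set of $(q,B)\in\Pi$ for which \eqref{eq:detect} holds at some $\zeta\in\Ob$.

For fixed $B$, let $S_B$ be the set of $\zeta\in\Ob$ satisfying the first two conditions in \eqref{eq:detect}. The map $\zeta\mapsto\nabla\phi(\zeta)-(B-2eI)\zeta$ has Jacobian $\det X\le Ce^n$ on $S_B$. By the area formula, the slice of $\mathcal Z_\phi$ at $B$ has measure at most $Ce^n|S_B|$. For fixed $\zeta$, the matrices $B$ with $\zeta\in S_B$ lie in a ball of radius $Ce$ in the $N$-dimensional space $\mathbb S(n)$. Fubini's theorem gives
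\[
|\mathcal Z_\phi|\le Ce^n\int|S_B|\,dB\le Ce^{N+n},
\]
with $C$ independent of $\phi$.

Fewer than $e^{-(N+n)}/C$ sets of this size cannot cover $\Pi$, which proves (ii). Averaging over any law of tests gives
\[
\int_\Pi\J(W_e)\,dq\,dB\le Ce^{N+n+2}.
\]
Fatou's lemma along a sequence $e\to0$ now proves (i). \qed

\end{document}
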